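# Unconditional convergence of an interior-point method with fixed primal–dual regularization

Claude

*Autonomous unpublished manuscript*

**Abstract** The regularized interior-point method of Friedlander and Orban for convex quadratic programming takes one Newton step per proximal update. For fixed regularization parameters, it is known to find a solution if its iterates converge and its steplengths stay bounded away from zero. We remove both hypotheses. In exact arithmetic, for any fixed positive regularization and any starting point in the method's neighborhood, the whole sequence converges to a primal–dual solution whenever one exists. Otherwise the residuals converge to certificates of infeasibility, and the iterates approach a ray of solutions of the closest solvable problem. A two-variable example shows that the steplength hypothesis can be false and that convergence need not be R-linear. We then change the centering parameter and the accompanying linesearch test, and obtain an R-linear rate on every convex quadratic program, feasible or not. The rate depends on the problem. The convergence theorems hold for all monotone mixed linear complementarity problems.

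**Mathematics Subject Classification** 90C05 · 90C20 · 90C33 · 90C51

## 1 Introduction

Our subject is the convex quadratic program (QP) and its dual,

$$\underset{x}{\text{minimize}}\quad c^Tx+\tfrac12x^TQx\quad\text{subject to}\quad Ax=b,\quad x\ge0,\tag{P}$$

$$\underset{x,y,z}{\text{maximize}}\quad b^Ty-\tfrac12x^TQx\quad\text{subject to}\quad -Qx+A^Ty+z=c,\quad z\ge0.\tag{D}$$

Here $Q\in\mathbb R^{n\times n}$ is symmetric positive semidefinite and $n\ge1$. The data $A\in\mathbb R^{m\times n}$, $b$ and $c$ are arbitrary.

Friedlander and Orban [12] proposed a long-step interior-point method whose directions solve

$$\begin{bmatrix}-(Q+X^{-1}Z+\rho I)&A^T\\A&\delta I\end{bmatrix}\begin{bmatrix}\Delta x\\\Delta y\end{bmatrix}=\begin{bmatrix}c+Qx-A^Ty-\sigma\mu X^{-1}e\\b-Ax\end{bmatrix},\tag{1.1}$$

where $\mu=x^Tz/n$ and $\sigma$ is a centering parameter. The right-hand side is that of an unregularized method. When $\rho>0$ and $\delta>0$ are fixed, the matrix is quasi-definite and its inverse is uniformly bounded, whatever the rank of $A$.

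The convergence theory in [12] rests on properties of the sequence being analyzed. If the residuals are bounded, then $\mu_k\to0$ and limit points solve a perturbed QP [12, Theorems 5.4, 5.5 and 5.10]. If the iterates converge and the steplengths $\alpha_k$ are bounded away from zero, then the limit solves (P)–(D) [12, Corollary 5.7]. Later guarantees for regularized methods use an inner loop [7], regularization that tends to zero [20], or regularization that is small relative to the stopping tolerance [8].

In this paper we determine the limiting behavior of the original method, for arbitrary fixed $\rho,\delta>0$. We assume nothing about rank, feasibility, strict complementarity, boundedness or steplengths. The results are that

1. the whole sequence $(x_k,y_k,z_k)$ converges to a solution of (P)–(D) whenever one exists (Theorem 5.8 and Corollary 5.9);
2. on every problem, the residuals converge to the smallest changes of $b$ and $c$ that make it solvable, and the iterates approach a point or a ray of solutions of the changed problem (same results);
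3. there is a QP with two variables and a unique solution on which the error is at least $e^{-C\sqrt k}$ and $\liminf\alpha_k=0$, so item 1 cannot be proved by verifying the hypotheses of [12] (Theorem 5.10);
4. an adaptive centering parameter, which costs one more solve with the matrix of (1.1), makes the convergence in items 1 and 2 R-linear in the number of Newton steps (Theorem 5.11).

The analysis assumes exact linear solves and a common primal and dual steplength, as does that of [12]. The rate in item 4 involves an error-bound constant of the problem, so it is not a polynomial complexity bound.

### Notation

We write $X=\operatorname{diag}(x)$, $Z=\operatorname{diag}(z)$ and $D=X^{-1}Z$. The vector of ones is $e$, the norm $\|\cdot\|$ is Euclidean, and $\|v\|_R^2=v^TRv$. The $i$th component of $x$ is $x_i$, or $[x]_i$ if another subscript is present. A square matrix $M$, symmetric or not, is positive semidefinite if $u^TMu\ge0$ for all $u$. Positive definiteness is understood in the same way. The letter $C$ denotes positive constants that do not depend on the iteration counter.

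## 2 Regularization and the closest solvable problem

The optimality conditions of (P)–(D) form a mixed linear complementarity problem (mLCP) in $u=(x,y)\in\mathbb R^{n+m}$ and $z\in\mathbb R^n$:

$$Mu+q=Ez,\qquad(x,z)\ge0,\qquad x^Tz=0,\qquad\text{where}\quad E=\begin{bmatrix}I\\0\end{bmatrix}.\tag{2.1}$$

For a QP, the data and the regularization matrix are

$$M=\begin{bmatrix}Q&-A^T\\A&0\end{bmatrix},\qquad q=\begin{bmatrix}c\\-b\end{bmatrix},\qquad R=\begin{bmatrix}\rho I&0\\0&\delta I\end{bmatrix}.\tag{2.2}$$

Unless a QP is mentioned, $M$ is any positive semidefinite matrix, $q$ is any vector, and $R$ is any positive definite diagonal matrix. This setting includes QPs with free variables. An extension to mLCPs was anticipated in [12, Sect. 8].

To any pair $(u,z)$ we attach a *scaled residual* and a *proximal center*,

$$v=(s,r):=R^{-1}(Ez-Mu-q),\qquad p:=u-v.\tag{2.3}$$

For a QP, $\rho s=A^Ty+z-Qx-c$ and $\delta r=b-Ax$. The name of $p$ comes from the identity $Mu+q+R(u-p)=Ez$, which says that $(u,z)$ satisfies the linear equations of the proximal subproblem centered at $p$.

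Let $\mathcal S(v)$ be the solution set of (2.1) with $q$ replaced by $q+Rv$. We use three classical facts.

* **(F1)** A feasible linear complementarity problem (LCP) with a positive semidefinite matrix is solvable [9, Theorem 3.1.2]. Writing $y$ as a difference of nonnegative vectors extends this to (2.1).
* **(F2)** An LCP with a positive definite matrix has exactly one solution [9, Theorem 3.1.6].
* **(F3)** A multifunction whose graph is a finite union of polyhedra is locally upper Lipschitz at every point [21, Proposition 1]. Thus for each $v'$ there are $L,\epsilon>0$ such that, if $\|v-v'\|\le\epsilon$, every point of $\mathcal S(v)$ is within $L\|v-v'\|$ of $\mathcal S(v')$.

The scaled residuals of the pairs with $(x,z)\ge0$ form a nonempty polyhedron. Let $v_*=(s_*,r_*)$ be its element of least norm $\|\cdot\|_R$, and put $\mathcal S_*=\mathcal S(v_*)$. By (F1), $\mathcal S_*\ne\emptyset$, and $v_*=0$ exactly when (2.1) is solvable. We call the problem with data $q+Rv_*$ the *closest solvable problem*.

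The vector $v_*$ is the minimal displacement vector [18] of the proximal map. The next lemma records properties that are familiar from work on infeasibility detection [2,4,5,6].

**Lemma 2.1** *There is a vector $\zeta_*\in\mathbb R^n$ such that*

$$Mv_*=E\zeta_*,\qquad(s_*,\zeta_*)\ge0,\qquad s_*^T\zeta_*=0.$$

*Every $(\hat u,\hat z)\in\mathcal S_*$ satisfies $s_*^T\hat z=\zeta_*^T\hat x=0$, and $(\hat u+tv_*,\hat z+t\zeta_*)\in\mathcal S_*$ for all $t\ge0$.*

*Proof* The minimality of $v_*$ gives $v_*^TR(v-v_*)\ge0$ for the scaled residual $v$ of any pair with $(x,z)\ge0$. Hence the linear function $s_*^Tz-(M^Tv_*)^Tu$ attains its minimum over the cone $\{(u,z):(x,z)\ge0\}$ at $(\hat u,\hat z)$. It follows that $s_*\ge0$, that $-M^Tv_*=E\zeta_*$ for some $\zeta_*\ge0$, and that the minimum value $s_*^T\hat z+\zeta_*^T\hat x$ is zero.

Now $0\le v_*^TMv_*=-s_*^T\zeta_*\le0$. Because $M+M^T$ is symmetric positive semidefinite, $(M+M^T)v_*=0$, and so $Mv_*=E\zeta_*$. The last assertion follows by substitution. □

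For a QP, $s_*^TQs_*=v_*^TMv_*=0$. The lemma and the equations defining $\mathcal S_*$ then give

$$A^Tr_*=-\zeta_*\le0,\qquad b^Tr_*=\delta\|r_*\|^2,\tag{2.4a}$$

$$s_*\ge0,\qquad Qs_*=0,\qquad As_*=0,\qquad c^Ts_*=-\rho\|s_*\|^2.\tag{2.4b}$$

If $r_*\ne0$, then (2.4a) is a Farkas certificate of infeasibility for (P). If $r_*=0$, any point of $\mathcal S_*$ is feasible for (P). In the same way, $s_*\ne0$ exactly when (D) is infeasible.

By (2.4a), $r_*^T(b-Ax)\ge\delta\|r_*\|^2$ for all $x\ge0$. Hence $b-\delta r_*$ is the vector nearest to $b$ for which (P) is feasible. Likewise, (2.4b) shows that $c+\rho s_*$ is the vector nearest to $c$ for which (D) is feasible. The closest solvable QP therefore does not depend on $\rho$ or $\delta$.

## 3 Related approaches

The earlier results closest to ours differ in how they control the error that regularization introduces.

### 3.1 Small or vanishing regularization

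Systems of the form (1.1) appear in Altman and Gondzio [1]. Cornelis and Vanroose [8] analyze an inexact version for linear programs. For sufficiently small $\rho$ and $\delta$, their method stops at an approximate solution or at a point of large norm.

Pougkakiotis and Gondzio [20] tie both parameters to $\mu_k$, and move the proximal center when a residual test is passed. Under a rank assumption and a bound on a solution, they prove an $O(n^4\log(1/\epsilon))$ iteration bound. Cummins et al. [10] regularize a homogeneous embedding in proportion to $\mu$ and characterize the limits of the resulting central path. In both approaches the regularization vanishes in the limit.

### 3.2 Proximal-point methods with inner iterations

Rockafellar's proximal method of multipliers [22] allows fixed regularization if its subproblems are solved with increasing accuracy. Cipolla and Gondzio [7] solve them by an interior-point method. They prove linear convergence of the outer iterations on solvable QPs, and they point out the strength of the hypotheses in [12]. Their guarantee requires an accuracy test on each subproblem. Here there is no such test, and rates count individual Newton steps.

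### 3.3 Infeasible problems

Chiche and Gilbert [6] prove that the outer iterations of the augmented Lagrangian method solve the closest feasible QP at a linear rate. Liao-McPherson and Kolmanovsky [14] and Banjac and Lygeros [5] obtain certificates from the proximal-point method. For the primal–dual hybrid gradient method on linear programs, Applegate et al. [2] prove convergence to a ray, and an eventual linear rate under a nondegeneracy condition. We obtain this type of behavior from a single-loop interior-point method, allowing degeneracy and infeasibility of both (P) and (D).

### 3.4 Origins of the tools

The center $p$ is Minty's parametrization of a monotone graph. Attouch and Svaiter [3] use it to study a continuous regularized Newton flow, of which (1.1) may be viewed as a discrete barrier analogue. Pereira and Goulart [19] describe other correspondences between interior-point and splitting iterations. Treating $x^Tz$ as the error of a proximal step follows the hybrid proximal extragradient methods [17,23]. Deriving a rate from (F3) follows Luque [15].

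Relaxed proximal-point theory [11] takes the relaxation parameters as given. In our setting a linesearch produces them, and the main task is to control their sum (Lemma 5.7 and Theorem 5.11).

## 4 The regularized interior-point method

### 4.1 Newton system

At a pair $(u,z)$ with $(x,z)>0$, the direction $\Delta=(\Delta u,\Delta z)$ solves

$$(M+R)\Delta u-E\Delta z=Rv,\qquad Z\Delta x+X\Delta z=\sigma\mu e-Xz.\tag{4.1}$$

Eliminating $\Delta z$ leaves the positive definite matrix $M+R+EDE^T$, so the direction is unique. For a QP the reduced system is (1.1).

By (2.3) and (4.1), a step of length $\alpha_k$ gives

$$v_{k+1}=v_k+\alpha_k(\Delta u_k-v_k),\qquad p_{k+1}=p_k+\alpha_kv_k=(1-\alpha_k)p_k+\alpha_ku_k.\tag{4.2}$$

The centers thus follow a relaxed proximal-point iteration in which $u_k$ approximates the proximal point of $p_k$. We measure its progress by the accumulated steplength

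$$t_k:=\alpha_0+\cdots+\alpha_{k-1},\qquad t_0:=0.$$

### 4.2 The long-step method

For $0<\gamma<1<\bar\gamma$, let

$$\mathcal N=\{(u,z):(x,z)>0,\ \ \gamma\mu\le x_iz_i\le\bar\gamma\mu\ \text{ for all }i\}.$$

We write $\mu_k(\alpha)$ for the value of $\mu$ at $(u_k,z_k)+\alpha\Delta_k$.

> **Algorithm 4.1** Long-step method with fixed regularization
>
> **Step 0. [Initialize]** Fix $R$, $\gamma$, $\bar\gamma$ and $0<\sigma_{\min}\le\sigma_{\max}<\beta<1$. Take $(u_0,z_0)\in\mathcal N$, $\nu_0\in[0,\mu_0]$ and $k=0$.
>
> **Step 1. [Direction]** Take any $\sigma_k\in[\sigma_{\min},\sigma_{\max}]$ and obtain $\Delta_k$ from (4.1).
>
> **Step 2. [Linesearch]** Call $\alpha\in(0,1]$ *acceptable* if $(u_k,z_k)+\alpha\Delta_k\in\mathcal N$ and
> $$(1-\alpha)\nu_k\le\mu_k(\alpha)\le(1-\alpha(1-\beta))\mu_k.\tag{4.3}$$
> Let $\bar\alpha_k$ be the supremum of the $\alpha$ for which all of $(0,\alpha]$ is acceptable. Take any acceptable $\alpha_k\ge\bar\alpha_k/2$.
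>
> **Step 3. [Update]** Put $(u_{k+1},z_{k+1})=(u_k,z_k)+\alpha_k\Delta_k$ and $\nu_{k+1}=(1-\alpha_k)\nu_k$. Increase $k$ and return to Step 1.

Step 2 allows backtracking by halving. It also allows the largest acceptable step whenever that exists.

Every infinite run of the fixed-regularization method of [12, Sects. 5.2 and 5.4] is a run of Algorithm 4.1. That method takes the largest acceptable step and carries auxiliary variables, which we denote by $\tilde v_k=(\tilde s_k,\tilde r_k)$. By [12, (4.5)], they obey the same recursion (4.2) as $v_k$, and so

$$\tilde v_k-v_k=(\tilde v_0-v_0)\prod_{j<k}(1-\alpha_j).\tag{4.4}$$

The residual conditions [12, (4.6b)–(4.6c)] are therefore the left inequality of (4.3), with

$$n\nu_0=\max\{\gamma_{\rm P}\delta\|\tilde r_0-r_0\|,\ \gamma_{\rm D}\rho\|\tilde s_0-s_0\|\}.$$

That inequality is vacuous if $\nu_0=0$, and it becomes vacuous after any unit step. We cannot rely on it to keep $\mu_k$ from vanishing prematurely.

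## 5 Convergence analysis

Consider the change of variables

$$u\to R^{1/2}u,\qquad Ez\to R^{-1/2}Ez,\qquad M\to R^{-1/2}MR^{-1/2},\qquad q\to R^{-1/2}q.$$

It preserves positive semidefiniteness, the form of (4.1), and the products $x_iz_i$ and $\Delta x_i\Delta z_i$. It replaces $R$ by $I$ and $v$ by $R^{1/2}v$. **In the lemmas and proofs of this section we therefore take $R=I$.** We also set

$$\kappa=\frac4{1-\beta},\qquad\omega=\min\Big\{\frac12,\ \frac{1-\gamma}{1+\gamma},\ \frac{\bar\gamma-1}{\bar\gamma+1},\ \beta-\sigma_{\max}\Big\}.$$

### 5.1 Preliminaries

For a direction $\Delta$ at a pair with $(x,z)>0$, define

$$\|\Delta\|_D^2=\|D^{1/2}\Delta x\|^2+\|D^{-1/2}\Delta z\|^2,\qquad\pi=\max_i|\Delta x_i\Delta z_i|.$$

Note that $2\pi\le\|\Delta\|_D^2$.

**Lemma 5.1** *If $(M+I)\Delta u-E\Delta z=w$, then*

$$\Delta x^T\Delta z\ge\Delta u^T(\Delta u-w)\ge-\tfrac14\|w\|^2.\tag{5.1}$$

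*If $Z\Delta x+X\Delta z=h$, then*

$$\|\Delta\|_D^2=\sum_i\frac{h_i^2}{x_iz_i}-2\Delta x^T\Delta z.\tag{5.2}$$

*For $(u,z)\in\mathcal N$ and $h=\sigma\mu e-Xz$ with $0\le\sigma\le1$, the sum in (5.2) is at most $2n\mu/\gamma$.*

*Proof* For (5.1), multiply the first equation by $\Delta u^T$ and complete the square. For (5.2), take the squared norm of $D^{1/2}\Delta x+D^{-1/2}\Delta z=(XZ)^{-1/2}h$. Finally, $h_i^2/(x_iz_i)\le\sigma^2\mu/\gamma+x_iz_i$. □

The next estimate is of the type introduced by Kojima et al. [13]. It shows that Algorithm 4.1 is well defined.

**Lemma 5.2** *Let $(u,z)\in\mathcal N$, and let $\Delta$ solve (4.1) with any $\sigma>0$. If $\alpha\in(0,1]$ and $\alpha\pi\le\omega\sigma\mu$, then $(u,z)+\alpha\Delta\in\mathcal N$ and*

$$1-\alpha+(1-\omega)\alpha\sigma\le\mu(\alpha)/\mu\le1-\alpha+(1+\omega)\alpha\sigma.\tag{5.3}$$

*Consequently, the steps of Algorithm 4.1 satisfy*

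$$\alpha_k\ge\tfrac12\min\{1,\ \omega\sigma_k\mu_k/\pi_k\},\tag{5.4}$$

*where the quotient is $+\infty$ if $\pi_k=0$.*

*Proof* We have $x_i(\alpha)z_i(\alpha)=(1-\alpha)x_iz_i+\alpha\sigma\mu+\alpha^2\Delta x_i\Delta z_i$, and the last term has magnitude at most $\omega\alpha\sigma\mu$. The products remain positive along the whole step, so $(x(\alpha),z(\alpha))>0$. Averaging gives (5.3). Moreover,

$$x_i(\alpha)z_i(\alpha)-\gamma\mu(\alpha)\ge\alpha\sigma\mu\,[1-\gamma-\omega(1+\gamma)]\ge0,$$

$$\bar\gamma\mu(\alpha)-x_i(\alpha)z_i(\alpha)\ge\alpha\sigma\mu\,[\bar\gamma-1-\omega(1+\bar\gamma)]\ge0.$$

In Algorithm 4.1, $\nu_k\le\mu_k$ and $(1+\omega)\sigma_k\le\beta$. Hence (5.3) implies (4.3), and (5.4) follows. □

We next compare an arbitrary pair with solutions of shifted problems.

**Lemma 5.3** *Let $(u,z)$ satisfy $(x,z)\ge0$. Let $(\hat u,\hat z)\in\mathcal S(\hat v)$ and $\hat p=\hat u-\hat v$. Then, for $\alpha\in[0,1]$,*

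$$\|u-\hat u\|^2+\|v-\hat v\|^2\le\|p-\hat p\|^2+2n\mu,\tag{5.5}$$

$$\|p-\hat p+\alpha(v-\hat v)\|^2\le\|p-\hat p\|^2-\alpha\|v-\hat v\|^2+2\alpha n\mu.\tag{5.6}$$

*Proof* Since $v-\hat v=E(z-\hat z)-M(u-\hat u)$,

$$(u-\hat u)^T(v-\hat v)\le(x-\hat x)^T(z-\hat z)\le n\mu.$$

Expanding the squared norm of $p-\hat p=(u-\hat u)-(v-\hat v)$ gives (5.5). The same inequality gives $(p-\hat p)^T(v-\hat v)\le n\mu-\|v-\hat v\|^2$, and (5.6) follows because $\alpha^2\le\alpha$. □

Let $\mathcal P_*=\{\hat u-v_*:(\hat u,\hat z)\in\mathcal S_*\}$. By Lemma 2.1, $\mathcal P_*+tv_*\subseteq\mathcal P_*$ for $t\ge0$.

**Lemma 5.4** *For each $\Lambda>0$ there is a constant $H=H(\Lambda)$ such that every pair with $(x,z)\ge0$ and $\operatorname{dist}(p,\mathcal P_*)\le\Lambda$ satisfies*

$$\operatorname{dist}(p,\mathcal P_*)\le H\big(\|v-v_*\|+\sqrt{n\mu}\big).$$

*Proof* The matrices

$$W=(M+I)^{-1},\qquad G=E^TWE\tag{5.7}$$

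are positive definite. By (F2) there is a nonnegative complementary pair with $\hat x=G\hat z+E^TW(p-q)$. Put $\hat u=W(p-q+E\hat z)$ and $\hat v=\hat u-p$. Then $(\hat u,\hat z)\in\mathcal S(\hat v)$, $\hat p=p$ and $u-\hat u=v-\hat v$. Hence (5.5) gives $\|v-\hat v\|^2\le n\mu$.

Take $L$ and $\epsilon$ from (F3) at $v_*$. If $\|\hat v-v_*\|\le\epsilon$, then $\operatorname{dist}(p,\mathcal P_*)\le(L+1)\|\hat v-v_*\|$. Otherwise this distance is at most $(\Lambda/\epsilon)\|\hat v-v_*\|$. Thus $H=\max\{L+1,\Lambda/\epsilon\}$ suffices. □

We say that a run *tracks a solution ray* if $t_k\to\infty$ and there are $(\bar u,\bar z)$ and $C,\lambda>0$ such that $(\bar u+tv_*,\bar z+t\zeta_*)\in\mathcal S_*$ for all large $t$, and

$$\varepsilon_k:=\|u_k-\bar u-t_kv_*\|+\|z_k-\bar z-t_k\zeta_*\|+\|v_k-v_*\|+\sqrt{\mu_k}\le Ce^{-\lambda t_k}.\tag{5.8}$$

If (2.1) is solvable, then $v_*=0$ and $\zeta_*=0$, and such a run converges to the solution $(\bar u,\bar z)$. The next lemma gives a criterion in terms of the merit function

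$$\Psi_k=\operatorname{dist}(p_k,\mathcal P_*)^2+\kappa n\mu_k.$$

**Lemma 5.5** *Let $(u_k,z_k)\in\mathcal N$ satisfy (4.2) with $\alpha_k\in(0,1]$. Suppose that, for all $k\ge k_0$,*

$$\kappa n\mu_{k+1}\le\kappa n\mu_k+\alpha_k\big(\tfrac12\|v_k-v_*\|^2-3n\mu_k\big).\tag{5.9}$$

*Then, with $H=H(\sqrt{\Psi_{k_0}})$,*

$$\Psi_k\le\Psi_{k_0}\exp\Big(-\frac{t_k-t_{k_0}}{4H^2+\kappa}\Big)\qquad(k\ge k_0).\tag{5.10}$$

*If also $t_k\to\infty$, the run tracks a solution ray.*

*Proof* Apply (5.6) with $\hat v=v_*$, note that $\hat p+\alpha_kv_*\in\mathcal P_*$, and take the infimum over $\hat p\in\mathcal P_*$. Adding (5.9) gives

$$\Psi_{k+1}\le\Psi_k-\alpha_k\big(\tfrac12\|v_k-v_*\|^2+n\mu_k\big).$$

So $\Psi_k\le\Psi_{k_0}$, and Lemma 5.4 gives $\Psi_k\le(4H^2+\kappa)(\frac12\|v_k-v_*\|^2+n\mu_k)$. This proves (5.10).

Suppose that $t_k\to\infty$, and let $\lambda=1/(8H^2+2\kappa)$. By (5.5), $\|v_k-v_*\|^2\le\Psi_k$. Hence $\|v_k-v_*\|$ and $\sqrt{\mu_k}$ are $O(e^{-\lambda t_k})$. The sequence $p_k-t_kv_*$ has increments $\alpha_k(v_k-v_*)$, and

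$$\sum_{j\ge k}\alpha_je^{-\lambda t_j}\le e^\lambda\int_{t_k}^\infty e^{-\lambda t}\,dt.$$

It therefore converges with error $O(e^{-\lambda t_k})$. The same is then true of

$$u_k-t_kv_*=(p_k-t_kv_*)+v_k\qquad\text{and}\qquad E(z_k-t_k\zeta_*)=M(u_k-t_kv_*)+q+v_k.$$

Call their limits $\bar u$ and $E\bar z$. Then (5.8) holds and $M\bar u+q+v_*=E\bar z$.

If $[s_*]_i>0$, then $[\zeta_*]_i=0$ and $[x_k]_i\to\infty$, so $\bar z_i=\lim[z_k]_i=0$. Symmetrically, $[\zeta_*]_i>0$ implies $[s_*]_i=\bar x_i=0$. For the other indices, $\bar x_i$ and $\bar z_i$ are the limits of $[x_k]_i$ and $[z_k]_i$, and so are nonnegative and complementary. Thus $(\bar u+tv_*,\bar z+t\zeta_*)\in\mathcal S_*$ for large $t$. □

### 5.2 Global convergence of the original method

We first show that the residuals are always bounded and that the duality measures are summable.

**Lemma 5.6** *In Algorithm 4.1 the sequences $\{v_k\}$ and $\{\Delta_k\}$ are bounded, and*

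$$\sum_{k\ge0}\mu_k\le C_0\big(\|v_0\|^2+n\mu_0\big),$$

*where $C_0$ depends only on $\gamma,\bar\gamma,\sigma_{\min},\sigma_{\max}$ and $\beta$.*

*Proof* By (5.1), $\Delta x_k^T\Delta z_k\ge\|\Delta u_k-v_k\|^2+v_k^T(\Delta u_k-v_k)$. With (4.2), this gives

$$\|v_{k+1}\|^2\le\|v_k\|^2+2\alpha_k\Delta x_k^T\Delta z_k.$$

Lemma 5.1 also gives $\Delta x_k^T\Delta z_k\le n\mu_k/\gamma-\pi_k$. Hence

$$\|v_{k+1}\|^2+2\alpha_k\pi_k\le\|v_k\|^2+2\alpha_kn\mu_k/\gamma.$$

From (4.3) we have $\sum\alpha_k\mu_k\le\mu_0/(1-\beta)$. Therefore both $\sup_k\|v_k\|^2$ and $2\sum\alpha_k\pi_k$ are at most $\|v_0\|^2+2n\mu_0/(\gamma(1-\beta))$. By (5.4),

$$\mu_k\le2\alpha_k\mu_k+\frac{2\alpha_k\pi_k}{\omega\sigma_{\min}},$$

and summation proves the stated bound. Finally, $\Delta u_k^T(\Delta u_k-v_k)\le n\mu_0/\gamma$ bounds $\Delta u_k$, and the first equation of (4.1) then bounds $\Delta z_k$. □

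It remains to exclude jamming, in which $\mu_k$ vanishes while the centers travel only a finite distance in $t$. We show that this could happen only at a point with $x=z=0$, and that the Newton directions do not allow such an approach.

**Lemma 5.7** *In Algorithm 4.1, $\sum_k\alpha_k=\infty$.*

*Proof* Suppose that the sum is finite, and put $\theta_k=\sum_{j\ge k}\alpha_j$. Then $\theta_k>0$ and $\theta_k\to0$. By Lemma 5.6, $(u_k,z_k)$ has a limit $(u_\infty,z_\infty)$, and $\mu_k\to0$. We will use the following consequence of summability:

$$\text{a positive sequence with }L_{k+1}\ge(1-C\alpha_k)L_k\text{ for all large }k\text{ does not tend to zero.}\tag{5.11}$$

*Part 1: $x_\infty=z_\infty=0$.* By (4.1),

$$\frac{[\Delta x_k]_i}{[x_k]_i}+\frac{[\Delta z_k]_i}{[z_k]_i}=\frac{\sigma_k\mu_k}{[x_k]_i[z_k]_i}-1.\tag{5.12}$$

If $[x_\infty]_i>0$, the first quotient is bounded, so the second is bounded below. Then (5.11) shows that $[z_k]_i\not\to0$, which contradicts $\mu_k\to0$. The case $[z_\infty]_i>0$ is symmetric.

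*Part 2: splitting the direction.* Let $W$ and $G$ be as in (5.7). Choose $\lambda_G>0$ with $w^TGw\ge\lambda_G\|w\|^2$ for all $w$, and put $g_k=E^TWv_k$. Write $\Delta_k=\Delta_k'+\Delta_k''$, where the two terms solve (4.1) with right-hand sides $(0,\sigma_k\mu_ke-X_kz_k)$ and $(v_k,0)$.

Lemma 5.1 gives $\|\Delta_k'\|_D^2\le2n\mu_k/\gamma$. Since $[x_k]_i[z_k]_i\ge\gamma\mu_k$, we have, componentwise,

$$|\Delta x_k'|\le C_1x_k,\qquad|\Delta z_k'|\le C_1z_k,\qquad C_1=\sqrt{2n}/\gamma.\tag{5.13}$$

The second term satisfies

$$\Delta x_k''=G\Delta z_k''+g_k,\qquad\Delta z_k''=-D_k\Delta x_k''.\tag{5.14}$$

Thus $0\ge(\Delta z_k'')^T\Delta x_k''\ge\lambda_G\|\Delta z_k''\|^2-\|g_k\|\|\Delta z_k''\|$, and

$$\|\Delta z_k\|\le C_1\|z_k\|+\|g_k\|/\lambda_G.\tag{5.15}$$

*Part 3: $g_k\ne0$ for large $k$, and $g_k/\|g_k\|$ converges.* Put $N=n+m$, $B=W-I$ and $f_k=v_k-WEz_k$. Because $\Delta u_k=W(v_k+E\Delta z_k)$, (4.2) gives $f_{k+1}-f_k=\alpha_kBv_k$. For $0\le i\le N$, define $f_k^{(i)}=E^TWB^if_k$, and let $f_\infty^{(i)}$ be its limit. Then $g_k=f_k^{(0)}+O(\|z_k\|)$. If $i<N$ and $f_\infty^{(i)}=0$, summing the increments gives

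$$f_k^{(i)}=-\sum_{j\ge k}\alpha_j\big(f_j^{(i+1)}+O(\|z_j\|)\big).\tag{5.16}$$

Let $\psi_k=\sup_{j\ge k}\|z_j\|>0$ and $\phi_k^{(i)}=\sup_{j\ge k}\|f_j^{(i)}\|$. From $z_k=-\sum_{j\ge k}\alpha_j\Delta z_j$, (5.15) and (5.16),

$$\psi_k\le C\theta_k\big(\psi_k+\phi_k^{(0)}\big),\qquad\phi_k^{(i)}\le C\theta_k\big(\psi_k+\phi_k^{(i+1)}\big)\quad\text{if }i<N\text{ and }f_\infty^{(i)}=0.\tag{5.17}$$

Suppose that $f_\infty^{(i)}=0$ for all $i<N$. The Cayley–Hamilton theorem gives $\phi_k^{(N)}\le C\sum_{i<N}\phi_k^{(i)}$. The positive number $\Sigma_k=\psi_k+\sum_{i<N}\phi_k^{(i)}$ then satisfies $\Sigma_k\le C\theta_k\Sigma_k$, which is impossible for large $k$.

So there is a least $\ell<N$ with $f_\infty^{(\ell)}\ne0$. Repeated use of (5.17) gives $\phi_k^{(0)}=O(\theta_k^\ell+\psi_k)$, and hence $\psi_k=O(\theta_k^{\ell+1})$. Define

$$\theta_k^{[0]}=1,\qquad\theta_k^{[i+1]}=\sum_{j\ge k}\alpha_j\theta_j^{[i]}.$$

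Since $(i+1)\alpha_j\theta_j^i\ge\theta_j^{i+1}-\theta_{j+1}^{i+1}$, induction gives $\theta_k^i/i!\le\theta_k^{[i]}\le\theta_k^i$. In particular, $\|z_k\|=o(\theta_k^{[i]})$ for $i\le\ell$. A second induction, based on (5.16), now gives

$$f_k^{(\ell-i)}=\theta_k^{[i]}\big((-1)^if_\infty^{(\ell)}+o(1)\big),\qquad i=0,\dots,\ell.$$

Therefore $g_k=\theta_k^{[\ell]}\big((-1)^\ell f_\infty^{(\ell)}+o(1)\big)$, and $g_k/\|g_k\|$ tends to a unit vector $\hat g$.

*Part 4: a linear function that cannot vanish.* By (F2) there are $(\hat x,\hat z)\ge0$ with $\hat x=G\hat z-\hat g$ and $\hat x^T\hat z=0$. They are not both zero, so

$$L_k:=\hat z^Tx_k+\hat x^Tz_k>0.$$

For large $k$, put $(d^x,d^z)=(\Delta x_k'',\Delta z_k'')/\|g_k\|$ and $\xi_k=g_k/\|g_k\|-\hat g$. We claim that $\hat z^Td^x+\hat x^Td^z\ge0$.

By (5.14), $d^x+\hat x=G(d^z+\hat z)+\xi_k$ and $(d^x)^Td^z\le0$. Hence

$$\hat z^Td^x+\hat x^Td^z\ge(d^x+\hat x)^T(d^z+\hat z)\ge\|d^z+\hat z\|\big(\lambda_G\|d^z+\hat z\|-\|\xi_k\|\big).$$

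This proves the claim if $\lambda_G\|d^z+\hat z\|\ge\|\xi_k\|$.

Otherwise $\|d^z+\hat z\|$ and $\|d^x+\hat x\|$ are both $O(\|\xi_k\|)$. For large $k$ they are smaller than every positive entry of $(\hat x,\hat z)$. Then $\hat z_i>0$ implies $d_i^z<0$, and so $d_i^x>0$ by (5.14). Likewise $\hat x_i>0$ implies $d_i^z>0$. The claim holds in this case too.

The claim and (5.13) give $L_{k+1}\ge(1-C_1\alpha_k)L_k$ for large $k$. By (5.11), $L_k\not\to0$, which contradicts Part 1. □

We can now state the main result.

**Theorem 5.8** *Let $M$ be positive semidefinite, $q$ arbitrary, and $R$ positive definite and diagonal. Every run of Algorithm 4.1 tracks a solution ray of the closest solvable problem. In particular, $v_k\to v_*$, and $(u_k,z_k)$ converges to a solution of (2.1) whenever one exists. Moreover,*

$$\mu_k\le\frac{C_0\big(\|v_0\|_R^2+n\mu_0\big)}{k+1},$$

*where $C_0$ depends only on $\gamma,\bar\gamma,\sigma_{\min},\sigma_{\max}$ and $\beta$.*

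*Proof* Condition (4.3) gives $\kappa n\mu_{k+1}\le\kappa n\mu_k-4\alpha_kn\mu_k$, so (5.9) holds with $k_0=0$. Lemmas 5.5 and 5.7 prove the first assertion. The bound on $\mu_k$ follows from Lemma 5.6 because $\{\mu_k\}$ decreases. □

**Corollary 5.9** *Apply Algorithm 4.1 to (P)–(D) with any fixed $\rho,\delta>0$.*

1. *If (P) and (D) are feasible, $(x_k,y_k,z_k)$ converges to a primal–dual solution.*
2. *In every case $(r_k,s_k)\to(r_*,s_*)$. The limit $r_*$ is nonzero exactly when (P) is infeasible, and $s_*$ is nonzero exactly when (D) is infeasible. A nonzero limit is a certificate of that infeasibility, as in (2.4).*
3. *If (D) is feasible, $x_k$ converges to a solution of (P) with $b$ replaced by its projection onto $\{Ax:x\ge0\}$.*
4. *If (P) is feasible, $(Qx_k,y_k,z_k)\to(Q\hat x,\hat y,\hat z)$, where $(\hat x,\hat y,\hat z)$ solves (D) with $c$ replaced by the nearest vector that makes (D) feasible.*

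*Proof* Combine Theorem 5.8 with (2.4). In part 3, $s_*=0$. In part 4, $r_*=0$, $\zeta_*=0$ and $Qs_*=0$. □

By (4.4) and Lemma 5.7, the auxiliary variables of [12] also converge to $(s_*,r_*)$. The perturbation left undetermined in [12, Theorem 5.5] is therefore always the smallest possible one.

### 5.3 An example with short steps

The estimate (5.8) is exponential in $t_k$. It would give an R-linear rate if the steplengths were bounded away from zero. This can fail for

$$\underset{x\in\mathbb R^2}{\text{minimize}}\quad\tfrac32x_2^2\quad\text{subject to}\quad a(x_1+x_2)=a,\quad x\ge0,\tag{5.18}$$

where $a>0$. The constraint matrix has full rank, and the problem and its dual are strictly feasible. The unique solution is $u_*=(1,0,0)$, $z_*=0$.

**Theorem 5.10** *Fix any parameters $\gamma,\bar\gamma,\sigma_{\min},\sigma_{\max},\beta$ allowed in Algorithm 4.1, and let $\rho=\delta=1$. For each sufficiently small $a>0$ there is a starting point with $X_0z_0=\mu_0e$ from which every run on (5.18) satisfies*

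$$t_k\le C\sqrt k\qquad\text{and}\qquad\|u_k-u_*\|\ge e^{-C\sqrt k}\qquad(k\ge1).$$

*In particular, $\liminf\alpha_k=0$ and the convergence is not R-linear.*

*Proof* In this proof, numerical subscripts on $x,z,p,v$ denote components, and a superscript $+$ denotes the next iterate. The constants in $O(\cdot)$ are absolute. Introduce the complex numbers

$$P=p_1-1+\mathrm ip_3,\qquad U=x_1-1+\mathrm iy,\qquad V=v_1+\mathrm iv_3=U-P.$$

Equations (2.3) and (4.2) give

$$V=-\mathrm iaU+z_1-\mathrm iax_2,\qquad4x_2-z_2=p_2+ay,\tag{5.19}$$

$$P^+=P+\alpha V,\qquad p_2^+=(1-\alpha)p_2+\alpha x_2.$$

Start from $x=(5/4,\sqrt{\mu_0})$, $y=0$ and $z=(4\mu_0/5,\sqrt{\mu_0})$. As $\mu_0\to0$, we have $P_0\to(1+\mathrm ia)/4$ and $p_2\to0$. We may therefore choose $\mu_0$ so that $\Psi_0\le1/4$ and, initially,

$$|p_2|\le\tfrac12a|P|,\qquad\sqrt\mu\le a^2|P|.\tag{5.20}$$

Since $\Psi_k\le\Psi_0$, we have $|P|\le1/2$ throughout the run, and (5.5) gives $x_1\ge1/2$.

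We show that (5.20) is preserved. If it holds, then $z_1\le4\mu=O(a^4|P|)$, and (5.5) gives $|U|\le(1+O(a^2))|P|$. Since $\min\{4x_2,z_2\}\le\sqrt{8\mu}$, the second equation of (5.19) gives

$$x_2\le\tfrac14\big(|p_2+ay|+\sqrt{8\mu}\big)\le\big(\tfrac38+O(a)\big)a|P|.$$

The first equation now gives $V=O(a|P|)$, and then $V=-\mathrm iaP+O(a^2|P|)$. Hence

$$P^+=P\exp\big(-\mathrm ia\alpha+O(a^2\alpha)\big).\tag{5.21}$$

For small $a$, it follows from these estimates and (4.3) that

$$|p_2^+|\le\tfrac12a|P|\big(1-\alpha(\tfrac14-O(a))\big)\le\tfrac12a|P^+|,\qquad\frac{\mu^+}{|P^+|^2}\le e^{-\alpha(1-\beta)/2}\frac{\mu}{|P|^2}.$$

Thus (5.20) and (5.21) hold at every iteration, and

$$\mu_k\le a^4|P_k|^2e^{-(1-\beta)t_k/2}.\tag{5.22}$$

Put $T=7/a$. Each step rotates $P$ through the angle $a\alpha(1+O(a))$, and $t_k\to\infty$. So $P$ makes a full turn, in increments of at most $2a$, during any $t$-interval of length $T$. Also $y=\operatorname{Im}P+O(a|P|)$. For each integer $j\ge0$ there are therefore indices $k<k'$ with

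$$t_k,t_{k'}\in[2jT,2(j+1)T),\qquad y_k\ge\tfrac34|P_k|,\qquad y_{k'}\le-\tfrac34|P_{k'}|.$$

At iteration $k$, (5.19) and (5.20) give $x_2\ge a|P_k|/16$, and so $z_2\le32\mu_k/(a|P_k|)$. At iteration $k'$ they give $z_2\ge a|P_{k'}|/4$, which is at least $a|P_k|/8$ by (5.21). For $a\le1/16$, (5.22) yields

$$\frac{[z_{k'}]_2}{[z_k]_2}\ge\frac{a^2|P_k|^2}{256\,\mu_k}\ge e^{(1-\beta)jT}.$$

On the other hand, (5.12) gives $x_2^+/x_2+z_2^+/z_2\le2+1/\gamma$, so one step multiplies $z_2$ by at most $2+1/\gamma$. Hence

$$k'-k\ge\frac{(1-\beta)jT}{\log(2+1/\gamma)}.$$

Summing over $j$ shows that $t_k\le C\sqrt k$. Finally, (5.21) gives $\|u_k-u_*\|\ge|U_k|\ge\frac12|P_k|\ge\frac12|P_0|e^{-t_k}$. □

The example covers the largest-step rule of [12]. Indeed, $\|\Delta u\|\le\|v\|+\sqrt{2\mu/\gamma}$ tends to zero with $a$, uniformly along the run. For small $a$, (5.12) then shows that $x_1$ and $z_1$ stay positive along each full step. No limit of acceptable steps has $\mu(\alpha)=0$, and so a largest acceptable step exists.

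### 5.4 A variation with adaptive centering

In the example, $\mu_k$ becomes too small relative to the residual, and each change of the apparent active set costs more iterations than the previous one. We correct this by allowing $\mu_k$ to increase.

Tying $\mu_k$ to $\|v_k\|^2$ would prevent $\mu_k\to0$ on infeasible problems. We use instead the second-order term of the predictor direction, which the predictor-corrector scheme of Mehrotra [16] already computes.

> **Algorithm 5.1** Long-step method with adaptive centering
>
> Run Algorithm 4.1 with $\sigma_{\min}=\sigma_{\max}=\bar\sigma<\beta$ and two changes.
>
> **Step 1. [Direction]** Let $\Delta_k^{\rm P}$ solve (4.1) with $\sigma=0$. Put
> $$\eta_k=\max\{0,-(\Delta x_k^{\rm P})^T\Delta z_k^{\rm P}\},\qquad\chi_k=1+\frac{\eta_k}{\kappa n\mu_k},$$
> and obtain $\Delta_k$ from (4.1) with $\sigma_k=\bar\sigma\chi_k$.
>
> **Step 2. [Linesearch]** Replace (4.3) by
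> $$1-\alpha+\tfrac12\alpha\bar\sigma\chi_k\le\mu_k(\alpha)/\mu_k\le1-\alpha+\alpha\beta\chi_k.\tag{5.23}$$

The parameter $\sigma_k$ may exceed one. Each iteration needs one factorization, and no constant of the problem is used. Since (5.3) implies (5.23), the method is well defined and (5.4) remains valid.

**Theorem 5.11** *Let $M$ be positive semidefinite, $q$ arbitrary, and $R$ positive definite and diagonal. Every run of Algorithm 5.1 tracks a solution ray of the closest solvable problem, and*

$$t_k\ge\omega_2k/n-C,$$

*where $\omega_2>0$ depends only on $\gamma,\bar\gamma,\bar\sigma$ and $\beta$. Consequently, the error $\varepsilon_k$ in (5.8) tends to zero R-linearly. For a QP, all the limits in Corollary 5.9 hold with an R-linear rate.*

*Proof* We first bound $t_k$ from below and then verify (5.9).

Write $\Delta_k=\Delta_k^{\rm P}+\Delta_k^{\rm C}$, where $\Delta_k^{\rm C}$ solves (4.1) with right-hand side $(0,\sigma_k\mu_ke)$. By Lemma 5.1,

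$$\|\Delta_k^{\rm P}\|_D^2\le n\mu_k+2\eta_k\le2\kappa n\mu_k\chi_k,\qquad\|\Delta_k^{\rm C}\|_D^2\le n\mu_k\chi_k^2/\gamma.\tag{5.24}$$

Hence $\pi_k\le\frac12\|\Delta_k\|_D^2\le(2\kappa+1/\gamma)n\mu_k\chi_k^2$. By (5.4),

$$\tfrac14\alpha_k\bar\sigma\chi_k\ge\frac{\omega_1}n,\qquad\omega_1:=\frac{\omega\bar\sigma^2}{8(2\kappa+1/\gamma)}.$$

The left inequality of (5.23), the bound $\chi_k\ge1$ and the weighted arithmetic–geometric mean inequality give

$$\frac{\mu_{k+1}}{\mu_k}\ge\Big(1-\alpha_k+\frac{\alpha_k\bar\sigma}4\Big)+\frac{\omega_1}n\ge\Big(\frac{\bar\sigma}4\Big)^{\alpha_k}\Big(1+\frac{\omega_1}n\Big).$$

Taking logarithms and summing, we obtain

$$\frac{\omega_1k}{2n}\le t_k\log\frac4{\bar\sigma}+\log\frac{\mu_k}{\mu_0}.\tag{5.25}$$

Next we bound the growth of $\mu_k$. The right inequality of (5.23) gives

$$\kappa n\mu_{k+1}\le\kappa n\mu_k+\alpha_k(\eta_k-4n\mu_k).\tag{5.26}$$

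Fix $(\hat u,\hat z)\in\mathcal S_*$, let $\hat p=\hat u-v_*$, and put

$$\Phi_k=\|p_k-\hat p-t_kv_*\|^2+\kappa n\mu_k.$$

By (5.1), $\eta_k\le\frac14\|v_k\|^2\le\frac12\|v_k-v_*\|^2+\frac12\|v_*\|^2$. Apply (5.6) at the solution $(\hat u+t_kv_*,\hat z+t_k\zeta_*)$ and add (5.26). The result is $\Phi_{k+1}\le\Phi_k+\frac12\alpha_k\|v_*\|^2$, so that

$$\Phi_k\le\Phi_0+\tfrac12t_k\|v_*\|^2.\tag{5.27}$$

In particular, $\log(\mu_k/\mu_0)\le C+t_k$. Inequality (5.25) now gives the stated bound on $t_k$, with $\omega_2=\omega_1/(2+2\log(4/\bar\sigma))$.

By (5.5) and (5.27), $u_k-\hat u-t_kv_*$ and $v_k-v_*$ are $O(\sqrt{t_k})$. So is

$$E(z_k-\hat z-t_k\zeta_*)=M(u_k-\hat u-t_kv_*)+v_k-v_*.$$

Since $t_k\to\infty$ and $(x_k,z_k)>0$, there is an index $k_0$ such that

$$x_k\ge2s_*\qquad\text{and}\qquad z_k\ge2\zeta_*\qquad(k\ge k_0).\tag{5.28}$$

Fix $k\ge k_0$ and drop the counter. We claim that

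$$\eta\le\tfrac12\|v-v_*\|^2+n\mu.\tag{5.29}$$

We may assume that $\eta>0$. By Lemma 2.1,

$$(M+I)(\Delta u^{\rm P}-v_*)-E(\Delta z^{\rm P}-\zeta_*)=v-v_*.$$

Applying (5.1) and using $s_*^T\zeta_*=0$, we find

$$\eta\le\tfrac14\|v-v_*\|^2-s_*^T\Delta z^{\rm P}-\zeta_*^T\Delta x^{\rm P}.$$

The vectors $s_*$ and $\zeta_*$ have disjoint supports, so (5.28) gives $\|D^{1/2}s_*\|^2+\|D^{-1/2}\zeta_*\|^2\le n\mu/4$. By the Cauchy–Schwarz inequality and (5.24),

$$|s_*^T\Delta z^{\rm P}+\zeta_*^T\Delta x^{\rm P}|\le\tfrac12\sqrt{n\mu(n\mu+2\eta)}\le\tfrac12(n\mu+\eta).$$

This proves (5.29).

Together, (5.26) and (5.29) give (5.9) for $k\ge k_0$. By Lemma 5.5 the run tracks a solution ray, and $\varepsilon_k\le Ce^{-\lambda\omega_2k/n}$. The statement about QPs follows as in Corollary 5.9. □

On solvable problems the estimates hold from the first iteration.

**Corollary 5.12** *Suppose that (2.1) is solvable. Let $\Psi_0$ and $H=H(\sqrt{\Psi_0})$ be defined for the problem scaled to $R=I$. For $0<\epsilon<\Psi_0$, the iterates of Algorithm 5.1 satisfy*

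$$\inf_{(\hat u,\hat z)\in\mathcal S_*}\|u_k-\hat u\|_R^2+\|v_k\|_R^2+x_k^Tz_k\le\epsilon$$

*for all*

$$k\ge C_2\,n\Big[(1+H^2)\log\frac{\Psi_0}\epsilon+\log\frac{\Psi_0}{n\mu_0}\Big],$$

*where $C_2$ depends only on $\gamma,\bar\gamma,\bar\sigma$ and $\beta$.*

*Proof* Here $v_*=0$ and $\zeta_*=0$, so (5.28) and (5.10) hold with $k_0=0$. By (5.5), the quantity to be bounded is at most $\Psi_k$. It is therefore at most $\epsilon$ once $t_k\ge(4H^2+\kappa)\log(\Psi_0/\epsilon)$. Now use (5.25) and $n\mu_k\le\Psi_0$. □

## 6 Looking ahead

The starting point in Theorems 5.8 and 5.11 is any point of $\mathcal N$. The theorems therefore also apply, from the last change onward, when $\rho$ and $\delta$ are changed finitely many times, for example until they reach a positive floor. They do not cover regularization that tends to zero, which is allowed in [12, Theorem 5.8]. Nor do they cover implementations that enforce only a fraction-to-the-boundary rule.

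For the original method we have an $O(1/k)$ bound on $\mu_k$, but Lemma 5.7 gives no rate for the growth of $t_k$. Theorem 5.10 shows that $t_k$ can be $O(\sqrt k)$. We do not know the worst case.

Polyhedrality is used for the existence of the closest solvable problem, in the error bound, and in the sign argument of Lemma 5.7. An extension to second-order cone or semidefinite programming would need substitutes for all three.

## References

1. Altman, A., Gondzio, J.: Regularized symmetric indefinite systems in interior point methods for linear and quadratic optimization. Optim. Methods Softw. **11**, 275–302 (1999)
2. Applegate, D., Díaz, M., Lu, H., Lubin, M.: Infeasibility detection with primal-dual hybrid gradient for large-scale linear programming. arXiv:2102.04592 (2021)
3. Attouch, H., Svaiter, B.F.: A continuous dynamical Newton-like approach to solving monotone inclusions. SIAM J. Control Optim. **49**, 574–598 (2011)
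4. Baicev, L.M., Park, J., McInerney, I., Stellato, B.: GPU-accelerated algorithm hedging for linear and quadratic programming. arXiv:2611.41845 (2026)
5. Banjac, G., Lygeros, J.: On the asymptotic behavior of the Douglas–Rachford and proximal-point algorithms for convex optimization. arXiv:2004.14459 (2020)
6. Chiche, A., Gilbert, J.Ch.: How the augmented Lagrangian algorithm can deal with an infeasible convex quadratic optimization problem. J. Convex Anal. **23**, 425–459 (2016)
7. Cipolla, S., Gondzio, J.: Proximal stabilized interior point methods for quadratic programming and low-frequency-updates preconditioning techniques. arXiv:2205.01775 (2022)
8. Cornelis, J., Vanroose, W.: Convergence analysis of a regularized inexact interior-point method for linear programming problems. arXiv:2105.01333 (2021)
9. Cottle, R.W., Pang, J.-S., Stone, R.E.: The Linear Complementarity Problem. Academic Press, Boston (1992)
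10. Cummins, M., Santamaria, M., O'Donoghue, B.: Strongly monotone central path equations for quadratic cone programs. arXiv:2611.18403 (2026)
11. Eckstein, J., Bertsekas, D.P.: On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators. Math. Program. **55**, 293–318 (1992)
12. Friedlander, M.P., Orban, D.: A primal–dual regularized interior-point method for convex quadratic programs. Math. Program. Comput. **4**, 71–107 (2012)
13. Kojima, M., Megiddo, N., Mizuno, S.: A primal–dual infeasible-interior-point algorithm for linear programming. Math. Program. **61**, 263–280 (1993)
14. Liao-McPherson, D., Kolmanovsky, I.: FBstab: a stabilized semismooth quadratic programming algorithm with applications in model predictive control. arXiv:1901.04046 (2019)
15. Luque, F.J.: Asymptotic convergence analysis of the proximal point algorithm. SIAM J. Control Optim. **22**, 277–293 (1984)
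16. Mehrotra, S.: On the implementation of a primal–dual interior point method. SIAM J. Optim. **2**, 575–601 (1992)
17. Monteiro, R.D.C., Sicre, M.R., Svaiter, B.F.: A hybrid proximal extragradient self-concordant primal barrier method for monotone variational inequalities. SIAM J. Optim. **25**, 1965–1996 (2015)
18. Pazy, A.: Asymptotic behavior of contractions in Hilbert space. Israel J. Math. **9**, 235–240 (1971)
19. Pereira, G.B., Goulart, P.J.: A unified view of operator splitting and interior-point methods. arXiv:2611.31084 (2026)
20. Pougkakiotis, S., Gondzio, J.: An interior point-proximal method of multipliers for convex quadratic programming. Comput. Optim. Appl. **78**, 307–351 (2021)
21. Robinson, S.M.: Some continuity properties of polyhedral multifunctions. Math. Program. Study **14**, 206–214 (1981)
22. Rockafellar, R.T.: Augmented Lagrangians and applications of the proximal point algorithm in convex programming. Math. Oper. Res. **1**, 97–116 (1976)
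23. Solodov, M.V., Svaiter, B.F.: A hybrid approximate extragradient–proximal point algorithm using the enlargement of a maximal monotone operator. Set-Valued Anal. **7**, 323–345 (1999)
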